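\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbP}{\mathbb P}
\newcommand{\Reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\iid}{\mathrel{\overset{\mathrm{iid}}{\sim}}}
\newcommand{\indep}{\stackrel{\text{indep}}{\sim}}
\newcommand{\sP}{\mathcal P}
\newcommand{\sU}{\mathcal U}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}

\title{The Price of Learning How Much to Pool:\\ Hierarchical Bayes in Unbalanced Designs}
\author{Claude}
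\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Suppose that $K$ distribution functions on $[0,1]$ are estimated from samples of sizes $N_k \in \{2,\ldots,B\}$, with $B$ fixed and $K$ large, under integrated squared error weighted by sample size. Consider any hierarchical prior that does not use the sample sizes and whose support contains the hypothesis that all groups share a nondegenerate distribution $H$. We show that, for every $\delta>0$, the worst-case risk of its posterior mean is at least $(2\lambda-\delta)\Ent - C(H,\delta)$. Here $\Ent$ is the empirical entropy of the numbers $\lfloor \log_2 N_k\rfloor$, and $\lambda$ is the top eigenvalue of the $H$-Brownian bridge. The constant $2\lambda$ is sharp when $H$ has a density bounded away from zero. Every such prior is therefore worse than no pooling by an arbitrarily large factor in some designs, whereas cross-validated shrinkage has bounded risk and still pools completely when the groups all equal $H$. For normal means we prove a corresponding lower bound that also covers improper and nonexchangeable priors: no prior that ignores the sample sizes reproduces the guarantees of the James--Stein estimator in all designs.
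\end{abstract}

\section{Introduction}

A main reason for using a hierarchical model is to let the data decide how much the groups should be pooled. \citet{linero2026} showed that a natural nonparametric way of doing this fails. If distributions are given a $\DP(\alpha,H_\theta)$ prior and $\alpha$ is given a hyperprior, then the absence of ties in continuous data drives $\alpha$ upward, and the posterior can be inconsistent. Linero concluded that $\alpha$ should not be learned by Bayesian reasoning, attributed this to the mismatch between a discrete prior and continuous data, and suggested cross-validation instead. This leaves open whether a better prior would do the job.

We show that there is an obstruction that has nothing to do with ties, and that applies to every hierarchical prior able to pool. We also find its size. The priors we consider have the form
\begin{align}
  \label{eq:model}
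  Q \sim \pi_Q, \qquad [P_1,\ldots,P_K \mid Q] \iid Q, \qquad [Y_{ik}\mid P_1,\ldots,P_K] \indep P_k \quad (i \le N_k),
\end{align}
where the $P_k$ are distributions on $[0,1]$ and the hyperprior $\pi_Q$ is arbitrary but fixed. Say that the prior \emph{can pool at $H$} if the point mass $\delta_H$ lies in the weak support of $\pi_Q$. This is necessary for the posterior of $Q$ to be consistent when every group has distribution $H$, and it holds for every hyperprior with full support.

A \emph{design} is a vector $\bN \in \{2,\ldots,B\}^K$. Let $\|P-P'\|$ be the $L^2[0,1]$ distance between distribution functions, and define the risk of an estimator at $\bP = (P_1,\ldots,P_K)$ by
\begin{align*}
  R(\bN,\bP) = \frac1K \sum_{k=1}^K N_k \, \E\|\widehat P_k - P_k\|^2 .
\end{align*}
The empirical distributions, which do no pooling, have risk at most $1/4$. Write $R_\Pi$ for the risk of the posterior mean under a prior $\Pi$, and $R_{\mathrm{CV}}$ for the risk of Linero's cross-validated rule (see Section~\ref{sec:background}). Let $\epsilon_j$ be the fraction of groups with $2^j \le N_k < 2^{j+1}$, and put
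\begin{align*}
  \Ent(\bN) = \sum_j \epsilon_j \log(1/\epsilon_j).
\end{align*}

\begin{theorem}
  \label{thm:main}
  Let $H$ be a distribution on $[0,1]$ that is not a point mass, and let $\lambda$ be the largest eigenvalue of the kernel $H(y\wedge y') - H(y)H(y')$ on $L^2[0,1]$. For every $\delta>0$ there is a constant $C = C(H,\delta)$ with the following properties.
  \begin{enumerate}[label=(\roman*)]
  \item Let $\Pi$ be any prior \eqref{eq:model} that can pool at $H$. For every $B$, all sufficiently large $K$, and every design,
    \begin{align*}
      \sup_{\bP} R_\Pi(\bN,\bP) \ge (2\lambda-\delta)\Ent(\bN) - C.
    \end{align*}
  \item Suppose that $H$ has a density bounded away from zero. There is a prior $\Pi^\star$ of the form \eqref{eq:model}, depending only on $H$ and $\delta$, that can pool at $H$ and satisfies
    \begin{align*}
      \sup_{\bP} R_{\Pi^\star}(\bN,\bP) \le (2\lambda+\delta)\Ent(\bN) + C
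    \end{align*}
    for every $B$, all sufficiently large $K$, and every design. For fixed $B$, its risk at $(H,\ldots,H)$ tends to zero as $K\to\infty$, uniformly over designs.
  \item For fixed $B$ and $K \to \infty$, uniformly over designs, $\sup_{\bP} R_{\mathrm{CV}}(\bN,\bP) \le 1+o(1)$, and $R_{\mathrm{CV}}$ tends to zero at $(H,\ldots,H)$.
  \end{enumerate}
\end{theorem}

The entropy can be as large as $\log\lfloor\log_2 B\rfloor$. For uniform $H$ we have $\lambda = \pi^{-2}$, so the best worst-case risk that a prior able to pool can achieve as $K\to\infty$ is $\{2/\pi^2+o(1)\}\log\log B$. In balanced designs, on the other hand, a Bayesian can learn to pool at bounded cost.

It is familiar that shrinkage can harm a few atypical groups. The failure in Theorem~\ref{thm:main} can affect almost all groups at once. In the next statement $Pg = \int g \, dP$, and $g$ is a fixed continuous function with $Hg=0$ and $Hg^2=1$, defined in Section~\ref{sec:background}.

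\begin{theorem}
  \label{thm:collapse}
  Let $H$ not be a point mass, and let $0<\eta<1$. There are sample sizes $n_1,\ldots,n_J$ with the following property. Let $\Pi$ be any prior \eqref{eq:model} that can pool at $H$, let $K$ be a sufficiently large multiple of $J$, and use each size equally often. Then there is a truth $\bP$ under which at least $(1-\eta)K$ of the groups satisfy
  \begin{align*}
    \sqrt{N_k}\, P_k g \ge \eta^{-1} \qquad\text{and}\qquad \E\Pr\big(|P'_k g| \le \eta \, P_k g \mid Y\big) \ge 1-\eta,
  \end{align*}
  where $P'_k$ denotes a draw from the posterior.
\end{theorem}

Thus nearly every group differs from $H$ by as many standard errors as we like, and the posterior erases nearly all of the difference. Section~\ref{sec:high} states two further lower bounds, one for unweighted loss and one for normal means.

\subsection{Comments}

The lower bounds do not rely on a mismatch between the prior and the type of data. In the unfavorable truth that we construct, each $P_k$ has a density between $1/2$ and $2$ with respect to the corresponding coordinate of a draw from the prior. If the prior lives on densities then so does the truth, and if it lives on Bernoulli distributions then we obtain a result about hierarchical binomial models. Exchangeability is also inessential: Lemma~\ref{lem:collapse} applies to any prior that gives mass at least $e^{-K}$ to a small neighborhood of $(H,\ldots,H)$. What matters is that the prior does not depend on which group received which sample size.

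The idea of defeating every prior by choosing the design after the prior goes back to \citet{robins1997}. It is developed by \citet{ritov2014}, who also construct an unfavorable stopping rule for a given prior. Our sample sizes are fixed in advance, and the target is the ordinary one for which hierarchical models are built. \citet{chen2022} shows that standard empirical Bayes methods can do badly when precision predicts the parameters, and models this dependence. \citet{xie2012} and \citet{weinstein2018} give shrinkage rules with frequentist guarantees under unequal variances, and \citet{brown1975} studies the limits of the Stein effect when the weights in the loss are unspecified. Recent positive results for fully Bayesian shrinkage, such as \citet{ignatiadis2026} and \citet{cannella2026}, concern units with a common sampling model. We do not know of an earlier lower bound of the present kind that covers all hierarchical priors able to pool, or of one that identifies the entropy of the design as the cost.

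There is a related phenomenon for a single sample. Consistent selection of a point null is incompatible with the minimax rate \citep{yang2005}, and the loss can be held to a factor $\log\log n$ \citep{vanderpas2018}. That conflict binds every procedure. With many groups, cross-validation escapes it while the priors of Theorem~\ref{thm:main} do not. Part (iii) of the theorem is a routine risk-estimation argument in the style of \citet{xie2012}, and is included to establish this contrast.

\subsection{Where This Might Occur in Practice}

Linero's model $P_k \sim \DP(\alpha,H_\theta)$ can pool at $H$ whenever the hyperprior allows $(\alpha,H_\theta)$ to approach $(\infty,H)$, however light its tails. The nested Dirichlet process \citep{rodriguez2008} with a fully supported base measure can pool at every $H$. So can the hierarchical Dirichlet process \citep{teh2006} with such a base measure and an unbounded prior on the group-level concentration.

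In the unfavorable truth, the departure of group $k$ from $H$ is roughly proportional to $N_k^{-1/2}$. This is the pattern produced when each of many studies is sized by a power calculation for its own effect. We stress that the results are asymptotic, that $\log\log B$ grows very slowly, and that we have not optimized the additive constants. The theorems rule out a guarantee, and do not predict a large loss in any particular data set.

There are two remedies. One is to tune the shrinkage by estimated risk. The other is to put the sample sizes into the prior: by Theorem~\ref{thm:main}(ii), using an independent copy of $\Pi^\star$ for each value of $\lfloor\log_2 N_k\rfloor$ gives a limiting risk that is bounded uniformly in $B$.

\section{Some Background}
\label{sec:background}

Let $\sP$ be the set of distributions on $[0,1]$, each identified with its distribution function. The distance $\|\cdot\|$ metrizes weak convergence, makes $\sP$ compact, and is at most $1$. Its square is the excess continuous ranked probability score \citep{gneiting2007}. The empirical distribution $\bbP_k$ of group $k$ satisfies $\E\|\bbP_k-P_k\|^2 = \sigma_k^2/N_k$, where $\sigma_k^2 = \int P_k(y)\{1-P_k(y)\}\,dy \le 1/4$.

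Let $\varphi$ be a unit eigenfunction for the eigenvalue $\lambda>0$, and set
\begin{align*}
  g(x) = \lambda^{-1/2}\int_0^1 \varphi(y)\{1(x\le y) - H(y)\}\,dy .
\end{align*}
Then $g$ is continuous, $Hg=0$ and $Hg^2=1$. By the Cauchy--Schwarz inequality,
\begin{align}
  \label{eq:g}
  \|P-P'\|^2 \ge \lambda\,(Pg-P'g)^2 .
\end{align}

For the cross-validated rule, let $\{H_\theta\}$ be any closed subset of $\sP$ that contains $H$. Choose $\widehat\alpha\in[0,\infty]$ and $H_{\widehat\theta}$ to minimize
\begin{align}
  \label{eq:cv}
  \frac1K\sum_{k=1}^K \frac{\omega_k}{N_k} \sum_{i=1}^{N_k} \left\| \frac{\alpha H_\theta + \sum_{i'\ne i}\delta_{Y_{i'k}}}{\alpha+N_k-1} - \delta_{Y_{ik}} \right\|^2,
\end{align}
and report $\widehat P_k = (\widehat\alpha H_{\widehat\theta} + N_k\bbP_k)/(\widehat\alpha+N_k)$. Linero's proposal, used in Theorem~\ref{thm:main}, has weights $\omega_k=N_k$.

We call $\lfloor\log_2 N_k\rfloor$ the \emph{class} of group $k$. For a group in class $j$ we write $\ell_k = \log(1/\epsilon_j)$, so that $\Ent(\bN) = K^{-1}\sum_k\ell_k$. Our lower bounds hold for every version of the posterior. The upper bound uses the usual version for tail-free priors, described in Section~\ref{sec:upper}.

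\section{The High Level Argument}
\label{sec:high}

The mechanism is easiest to see for normal means, $X_k \indep \Normal(\mu_k,1/N_k)$. The discussion here is heuristic, and proofs are in Section~\ref{sec:formal}. Take $J$ widely separated sample sizes, use each equally often, and let $\mu_k = \sqrt{2a/N_k}$. Every group is then $\sqrt{2a}$ standard errors from zero, and the likelihood favors the truth over $\mu=0$ by a factor of about $e^{aK}$.

There are about $J^K$ ways to assign the sizes to the groups, and they lead to truths in essentially disjoint regions of $\Reals^K$. For some assignment, the region containing the truth has prior mass at most about $J^{-K}$. A prior that can pool gives mass $e^{-o(K)}$ to a small neighborhood of zero. The posterior therefore prefers zero to the truth whenever $a<\log J$, and the resulting risk is $2a\approx 2\log J$. When the classes have unequal frequencies we can take $a \approx \log(1/\epsilon_j)$ in class $j$, which gives twice the entropy. For distributions, we perturb $H$ in the direction $g$, which produces the most loss per unit of Kullback--Leibler divergence. This accounts for the factor $\lambda$.

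\paragraph{What goes wrong.}

The posterior has to pay for describing the order of magnitude of each effect. That information is available for free in the sample sizes, but the prior cannot use it. The prior $\Pi^\star$ pays no more than it must: it gives each group its own scale and learns the distribution of the scales.

\paragraph{Unweighted loss.}

When all groups count equally, two sample sizes suffice, and the lower bound is exponentially larger.

\begin{theorem}
  \label{thm:two}
  Let $H$ not be a point mass, let $\delta>0$, and let $B$ be sufficiently large. Give $\lceil K (\log B)^3/B\rceil$ groups the size $\lceil(\log B)^2\rceil$, and give the other groups the size $B$. For every prior \eqref{eq:model} that can pool at $H$ and all sufficiently large $K$, the posterior mean satisfies
  \begin{align*}
    \sup_{\bP}\ \frac1K\sum_{k}\E\|\widehat P_k-P_k\|^2 \ge (2\lambda-\delta)\log B\cdot\frac1K\sum_k\frac1{N_k}.
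  \end{align*}
  For the rule \eqref{eq:cv} with $\omega_k=1$, the left side is at most $K^{-1}\sum_k N_k^{-1}+o(1)$, and the risk at $(H,\ldots,H)$ tends to zero as $K \to \infty$.
\end{theorem}

\paragraph{Normal means.}

For $K \ge 3$, the James--Stein estimator \citep{james1961} applied to the vector $(\sqrt{N_k}X_k)$ has risk $K^{-1}\sum_k N_k\E(\widehat\mu_k-\mu_k)^2$ at most $1$ everywhere and equal to $2/K$ at zero, in every design. No prior that ignores the design can match this. Here we need neither exchangeability nor propriety, and the only substantive assumption concerns the risk of the posterior mean at one point in one design.

\begin{theorem}
  \label{thm:normal}
  For each $K$, let $\Pi_K$ be a nonzero measure on $\Reals^K$ such that $\int e^{-\|x-\mu\|_2^2/2}\,\Pi_K(d\mu)<\infty$ for all $x$. Suppose that the posterior mean satisfies $\E\|\widehat\mu\|_2^2=o(K)$ when $\mu=0$ and all $N_k=1$. Then, for every $\delta>0$, every $B$ and all sufficiently large $K$, each design in $\{2,\ldots,B\}^K$ has a rearrangement $\bN$ for which
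  \begin{align*}
    \sup_\mu\ \frac1K\sum_k N_k\,\E(\widehat\mu_k-\mu_k)^2 \ge (2-\delta)\Ent(\bN) - C(\delta).
  \end{align*}
\end{theorem}

\section{Formal Arguments}
\label{sec:formal}

Fix $0<\gamma\le1/10$. Constants denoted by $C$ may change from line to line, and never depend on $K$, $B$, the design or the data. Constants denoted by $C_B$ may also depend on $B$. We will twice use the fact that, for every $c>0$,
\begin{align}
  \label{eq:rare}
  \frac1K\sum_k (1+\ell_k)\,1(1+\ell_k>cN_k)\le C(c).
\end{align}
Indeed, a class $j$ with frequency $e^{-\ell}$ contributes at most $(1+\ell)e^{-\ell}\le2e^{-\ell/2}$, and it contributes only if $\ell>c2^j-1$.

\subsection{Lower Bounds}

In this subsection $C$ depends only on $H$ and $\gamma$. Let $b=\sup|g|\ge1$ and $\kappa=\gamma^2/b$. For a size $n$ that occurs in the design and belongs to class $j$, define
\begin{align*}
  a_n = \frac{\log(1/\epsilon_j)}{1+4\gamma} \quad\text{if this number lies in $[1,\kappa^2n/2]$},\qquad a_n=0\quad\text{otherwise},
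\end{align*}
and let $\Delta_n=\sqrt{2a_n/n}\le\kappa$. These quantities are unchanged when the design is rearranged. By \eqref{eq:rare},
\begin{align}
  \label{eq:abar}
  \bar a := \frac1K\sum_k a_{N_k} \ge \frac{\Ent(\bN)}{1+4\gamma}-C .
\end{align}

The first lemma says that a fixed vector of effects rarely has the right orders of magnitude for a randomly arranged design.

\begin{lemma}[Counting]
  \label{lem:count}
  Let $\psi_n(u)=e^{(1+3\gamma)a_n}$ if $\gamma^2a_n<n\Delta_nu<5a_n$, and let $\psi_n(u)=1$ otherwise. If $\bN$ is a uniformly random rearrangement of the design, then for every $u\in\Reals^K$,
  \begin{align*}
    \E\prod_k\psi_{N_k}(u_k)\le(K+1)^B\,C^K .
  \end{align*}
\end{lemma}

\begin{proof}
  Let $f_n$ be the frequency of the size $n$. A random rearrangement is an iid sample from $f$, conditioned on having empirical distribution $f$. This is the most likely of at most $(K+1)^B$ possible empirical distributions. Hence, for nonnegative functions $F_k$,
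  \begin{align}
    \label{eq:types}
    \E\prod_kF_k(N_k)\le(K+1)^B\prod_k\sum_nf_nF_k(n).
  \end{align}
  It remains to bound $\sum_nf_n\psi_n(u)$ for real $u$. If $\psi_n(u)\ne1$ and $n$ is in class $j$, then $a_n\ge1$ and $\gamma^4a_n<2u^2n<25a_n$. It follows that $u^22^j>\gamma^4/4$ and
  \begin{align*}
    \psi_n(u)=\epsilon_j^{-1}e^{-\gamma a_n}\le\epsilon_j^{-1}\exp(-2\gamma u^22^j/25).
  \end{align*}
  Summing within each class and then over classes gives $\sum_nf_n\psi_n(u)\le1+\sum_{i\ge0}\exp(-\gamma^52^i/50)$.
\end{proof}

We now construct the truth. For $P\in\sP$ and $0\le\Delta\le\kappa$, define the tilted distribution
\begin{align*}
  dP^\Delta=\frac{1+\Delta g}{1+\Delta Pg}\,dP,
\end{align*}
and let $\sU_r=\{\bP\in\sP^K:K^{-1}\sum_k\|P_k-H\|\le r\}$. Given a prior $\Pi$ on $\sP^K$, consider the following experiment.
\begin{enumerate}
\item Rearrange the design uniformly at random to obtain $\bN$, and independently draw $\bP^\circ\sim\Pi(\cdot\mid\sU_r)$.
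\item Let the true distribution $P_k$ be the tilt of $P_k^\circ$ by $\Delta_{N_k}$, and draw the data $Y$.
\item Draw $\bP'$ from the posterior under $\Pi$.
\end{enumerate}
Put $v_k=N_k\Delta_{N_k}P_kg$ and $v_k'=N_k\Delta_{N_k}P_k'g$.

\begin{lemma}[Collapse of the posterior]
  \label{lem:collapse}
  There is an $r=r(H,\gamma,B)>0$ with the following property. If $(K+1)^B\le e^K$ and $\Pi$ is any prior on $\sP^K$ with $\Pi(\sU_r)\ge e^{-K}$, then
  \begin{align*}
    \frac1K\sum_k|v_k-2a_{N_k}|\le1\qquad\text{and}\qquad\frac1K\sum_k\E|v_k'|\le7\gamma\bar a+C .
  \end{align*}
\end{lemma}

\begin{proof}
  \emph{A truncated likelihood ratio.} For a sample of size $n$, write $a=a_n$ and $\Delta=\Delta_n$, and define
  \begin{align*}
    W^\pm=\prod_{i=1}^n\{1\pm\Delta g(Y_i)\},\qquad Z_n=\min\{W^+,\ e^a,\ e^{4a}W^-\}.
  \end{align*}
  Suppose that the sample comes from an arbitrary $P$, and let $v=n\Delta Pg$. Then $\E_PW^\pm\le e^{\pm v}$, so $\log\E_PZ_n\le\min(v,a,4a-v)$. The function $\min(v,a,4a-v)+\gamma|v|$ is at most $2\gamma^2a$ for $v\le\gamma^2a$, at most $0$ for $v\ge5a$, and at most $(1+3\gamma)a$ everywhere. Therefore
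  \begin{align}
    \label{eq:test}
    (\E_PZ_n)\,e^{\gamma|v|-2\gamma^2a}\le\psi_n(Pg).
  \end{align}

  \smallskip\noindent\emph{Change of measure.} Compare our experiment with a reference experiment in which $\bN$ is drawn as before, $\bP'\sim\Pi$ is drawn independently, and $Y$ is drawn from $\bP'$. In both experiments the conditional law of $\bP'$ given $(\bN,Y)$ is the posterior. The Kullback--Leibler divergence between the two laws of $(\bN,Y,\bP')$ is thus the divergence between the two laws of $(\bN,Y)$. By the data processing inequality and the chain rule, this is at most
  \begin{align*}
    \log\frac1{\Pi(\sU_r)}+\E\sum_kN_k\KL(P_k\,\|\,P_k^\circ).
  \end{align*}
  Let $\Phi=\prod_kZ_{N_k}\exp(\gamma|v_k'|-2\gamma^2a_{N_k})$, where the $k$th factor is computed from group $k$. By \eqref{eq:test} and Lemma~\ref{lem:count}, its expectation in the reference experiment satisfies $\E_{\mathrm{ref}}\Phi\le(K+1)^BC^K$. The Donsker--Varadhan inequality $\E\log\Phi\le\KL+\log\E_{\mathrm{ref}}\Phi$ now gives
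  \begin{align}
    \label{eq:dv}
    \gamma\sum_k\E|v_k'|\le2\gamma^2K\bar a+\E\sum_k\Gamma_{N_k}(P_k^\circ)+\log\frac1{\Pi(\sU_r)}+\log\E_{\mathrm{ref}}\Phi,
  \end{align}
  where $\Gamma_n(P)=n\KL(P^\Delta\|P)-\E_{P^\Delta}\log Z_n$.

  \smallskip\noindent\emph{The value at $H$.} Since $Hg=0$, the likelihood ratio of $H^\Delta$ to $H$ is $W^+$. Hence
  \begin{align*}
    \Gamma_n(H)=\E_{H^\Delta}\max\{0,\ \log W^+-a,\ \log(W^+/W^-)-4a\}.
  \end{align*}
  The function $z=\Delta g$ satisfies $|z|\le\gamma^2\le1/100$, $Hz=0$, $nHz^2=2a$ and $nH|z|^3\le2\gamma^2a$. In this range,
  \begin{align*}
    (1+z)\log(1+z)\le z+\frac{z^2}2+|z|^3,\qquad(1+z)\log\frac{1+z}{1-z}\le2z+2z^2+|z|^3 .
  \end{align*}
  So, under $H^\Delta$, the variables $\log W^+-a$ and $\log(W^+/W^-)-4a$ both have mean at most $2\gamma^2a$. Bounding the variance of each summand by its second moment shows that their variances are at most $4a$ and $9a$. Thus
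  \begin{align}
    \label{eq:gamma}
    \Gamma_n(H)\le4\gamma^2a+5\sqrt a\le5\gamma^2a+7\gamma^{-2}.
  \end{align}
  Also, $n\Delta H^\Delta g=n\Delta^2=2a$.

  \smallskip\noindent\emph{Continuity.} For each $n\le B$, with $a=n\Delta^2/2$, both $\Gamma_n(P)$ and $n\Delta P^\Delta g$ are continuous functions of $(P,\Delta)$ on the compact set $\sP\times[0,\kappa]$. Given $\zeta>0$, there is therefore an $L$ such that each differs from its value at $H$ by at most $\zeta/2+L\|P-H\|$. For $r=\zeta/(2L)$, the average of these absolute differences over the groups is at most $\zeta$ on $\sU_r$. Taking $\zeta=1$ proves the first assertion, and substituting \eqref{eq:gamma} in \eqref{eq:dv} proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
  The set $\{Q:\int\|P-H\|\,Q(dP)<r/2\}$ is a weak neighborhood of $\delta_H$, so it has positive prior probability. By Markov's inequality, $\Pi(\sU_r)$ is at least half of this probability for every $K$. Hence Lemma~\ref{lem:collapse} applies for large $K$.

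  By \eqref{eq:g} and the inequality $x^2\ge2\Delta x-\Delta^2$, the posterior mean satisfies
  \begin{align}
    \label{eq:risk}
    N_k\|\widehat P_k-P_k\|^2\ge\lambda\big\{2v_k-2\,\E(|v_k'|\mid \bN, Y)-2a_{N_k}\big\}.
  \end{align}
  Its risk, averaged over $(\bN,\bP^\circ)$, is therefore at least $2\lambda(1-7\gamma)\bar a-C$, and some realization of $(\bN,\bP^\circ)$ attains this bound. Since the prior is exchangeable, the posterior for each rearranged design may be taken to be a relabeling of the given one, and we can relabel the groups to recover the original design. Now use \eqref{eq:abar} and take $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
  Take $n_j=2^{j_0+j}$. For large $J$, and then large $j_0$, every $a_{n_j}$ equals $a=(\log J)/(1+4\gamma)$. Divide the bounds of Lemma~\ref{lem:collapse} by $2a$. For some realization of the truth, after relabeling, we get
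  \begin{align*}
    \frac1K\sum_k\left\{\left|\frac{P_kg}{\Delta_{N_k}}-1\right|+\frac{\E|P_k'g|}{\Delta_{N_k}}\right\}\le4\gamma+\frac Ca .
  \end{align*}
  Choose $\gamma$ and then $J$ so that the right side is at most $\eta^3/2$ and $a\ge2/\eta^2$. At least $(1-\eta)K$ of the summands are then at most $\eta^2/2$. For these groups $P_kg\ge\Delta_{N_k}/2\ge\eta^{-1}N_k^{-1/2}$, and Markov's inequality gives the claim about the posterior.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
  Let $n$ be the smaller size and $\epsilon$ its frequency, which for large $K$ lies between $(\log B)^3/B$ and twice this number. As $B\to\infty$ we have $a:=a_n\sim(\log B)/(1+4\gamma)$, while $a_B=0$. We repeat the proof of Lemma~\ref{lem:collapse}, arranging for the error terms to be of order $\epsilon K$ instead of $K$.

  Let $t=\gamma^2\Delta_n/4$, so that $t^2$ is of order $1/\log B$. In a group of size $B$, let $\bar g$ be the sample mean of $g$, and redefine $Z_B$ to be $1$ if $|\bar g|\le t$ and $1/2$ otherwise. For large $B$, Hoeffding's inequality gives
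  \begin{align*}
    \Pr\nolimits_P(|\bar g-Pg|>t/2)\le2\exp\{-Bt^2/(8b^2)\}\le\epsilon\qquad\text{for every }P.
  \end{align*}
  If $\psi_n(Pg)\ne1$ then $Pg>2t$, and so $\E_PZ_B\le3/4$. In that case, for large $B$,
  \begin{align*}
    \epsilon\,\psi_n(Pg)+(1-\epsilon)\,\E_PZ_B\le e^{-\gamma a}+3/4\le1 .
  \end{align*}
  The left side is also at most $1$ if $\psi_n(Pg)=1$. By \eqref{eq:types} and \eqref{eq:test}, $\E_{\mathrm{ref}}\Phi\le(K+1)^B$.

  The large groups are not tilted. Their cost $\Gamma_B(P)=-\E_P\log Z_B$ is at most $\epsilon$ if $|Pg|\le t/2$, and is always at most $1$. For small $r$, at most $\epsilon K$ groups have $|P_k^\circ g|>t/2$. For the small groups, use \eqref{eq:gamma} and the continuity step with $\zeta=\epsilon$. Since $\Pi(\sU_r)$ is bounded away from zero, \eqref{eq:dv} gives $K^{-1}\sum_k\E|v_k'|\le\epsilon(7\gamma a+C)$ for large $K$.

  By \eqref{eq:risk}, for some truth the small groups contribute at least $(\epsilon/n)\{2\lambda(1-7\gamma)a-C\}$ to the unweighted risk. Finally, $K^{-1}\sum_kN_k^{-1}\le\epsilon/n+1/B$, and $1/B=o(\epsilon/n)$ as $B\to\infty$. Taking $\gamma$ small and $B$ large completes the proof.
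\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
  \emph{Prior mass near zero.} First let $\mu=0$ and all $N_k=1$, and let $\mu'$ be a posterior draw. We have $\partial\widehat\mu_k/\partial x_k=\Var(\mu'_k\mid X=x)\ge0$. Stein's identity, which is justified here by Tonelli's theorem, gives
  \begin{align*}
    \E\sum_k\Var(\mu_k'\mid X)=\E\langle X,\widehat\mu\rangle\le(K\,\E\|\widehat\mu\|_2^2)^{1/2}=o(K).
  \end{align*}
  Thus $\E\|\mu'\|_2^2=o(K)$. For large $K$, Markov's inequality yields an $x$ with $\|x\|_2^2\le2K$ at which the set $\sU=\{u:\|u\|_2^2\le K/B\}$ has posterior probability at least $1/2$. This implies $\int e^{-\|x-u\|_2^2/2}\,\Pi_K(du)\le2\Pi_K(\sU)<\infty$. Since $\|x-u\|_2^2/2\le3\|x\|_2^2+0.6\|u\|_2^2$, we obtain
  \begin{align}
    \label{eq:mass}
    \int e^{-0.6\|u\|_2^2}\,\Pi_K(du)\le2e^{6K}\,\Pi_K(\sU).
  \end{align}

  \smallskip\noindent\emph{The unbalanced design.} Define $a_n$, $\Delta_n$ and $\psi_n$ as before, with $\kappa=\gamma^2$. By \eqref{eq:mass} and Lemma~\ref{lem:count}, for large $K$ some rearrangement of the design satisfies
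  \begin{align}
    \label{eq:arrange}
    \int\prod_k\psi_{N_k}(u_k)\,e^{-0.6u_k^2}\ \Pi_K(du)\le C^K\,\Pi_K(\sU).
  \end{align}
  Fix this rearrangement, let $\mu_k=\Delta_{N_k}$, and write $X_k=\mu_k+\xi_k/\sqrt{N_k}$.

  Consider one coordinate, with size $n$ and parameter value $u$. Put $a=a_n$, $z=\sqrt n\,u$ and $v=n\Delta_nu=\sqrt{2a}\,z$. Up to a constant, the negative log likelihood is $(\sqrt{2a}+\xi-z)^2/2$, and
  \begin{align}
    \label{eq:sandwich}
    (1-\gamma^2)\Big(a-v+\frac{z^2}2\Big)-C\xi^2\le\frac{(\sqrt{2a}+\xi-z)^2}2\le(1+\gamma^2)a+C(\xi^2+z^2).
  \end{align}
  We claim that
  \begin{align}
    \label{eq:normaltest}
    \gamma|v|+(1-\gamma^2)(v-z^2/2)+0.6u^2\le2\gamma^2a+\log\psi_n(u).
  \end{align}
  If $a=0$, this follows from $v=0$ and $n\ge2$. If $a>0$ then $n\ge2/\gamma^4$, so the left side is at most $\gamma|v|+(1-\gamma^2)v-(1-2\gamma^2)v^2/(4a)$. This expression is at most $2\gamma^2a$ for $v\le\gamma^2a$ and at most $0$ for $v\ge5a$. It never exceeds $(1+\gamma)^2a/(1-2\gamma^2)\le(1+3\gamma)a$. This proves \eqref{eq:normaltest}.

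  Now let $v_k'=N_k\Delta_{N_k}\mu_k'$, and write the posterior expectation of $\exp(\gamma\sum_k|v_k'|)$ as a ratio of integrals. Bound the numerator using the left side of \eqref{eq:sandwich}, then \eqref{eq:normaltest} and \eqref{eq:arrange}. Restrict the denominator to $\sU$, where $\sum_kz_k^2\le K$, and use the right side of \eqref{eq:sandwich}. The result is
  \begin{align*}
    \E\Big\{\exp\Big(\gamma\sum_k|v_k'|\Big)\ \Big|\ X\Big\}\le\exp\big\{4\gamma^2K\bar a+C(K+\|\xi\|_2^2)\big\}.
  \end{align*}
  Jensen's inequality gives $K^{-1}\sum_k\E|v_k'|\le4\gamma\bar a+C$. As in \eqref{eq:risk}, the risk is at least $2(1-4\gamma)\bar a-C$, and \eqref{eq:abar} finishes the proof.
\end{proof}

\subsection{A Prior That Attains the Bound}
\label{sec:upper}

We first construct a prior for $K$ multinomial distributions, and then place an independent copy of it at each node of a tree. Mixing over geometrically spaced scales is a classical device for obtaining iterated logarithms \citep{robbins1970}. As in \citet{diaconis1990}, our multinomial bounds hold for every data set.

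Let $S$ be the simplex of probability vectors with $d+1$ entries, let $h$ be its center, and let $|\cdot|$ be the $\ell^1$ norm. For $j\ge1$, let $\nu_j$ be the distribution on $S$ with density proportional to
\begin{align*}
  \frac{\tau_j}{(\tau_j+|p-h|)^{d+1}},\qquad\tau_j=2^{-j/2}.
\end{align*}
The normalizing constants are bounded above and below uniformly in $j$. The \emph{node prior} is
\begin{align*}
  w_j=U_j\prod_{i<j}(1-U_i),\quad U_j\iid\operatorname{Uniform}(0,1),\qquad[p_1,\ldots,p_K\mid w]\iid\nu_w=\sum_jw_j\nu_j .
\end{align*}

Consider a group of total size $N$, of which $n\ge1$ observations reach the node, with empirical proportions $\widehat p \in S$. Its likelihood is proportional to $e^{-D(p)}$, where $D(p)=n\KL(\widehat p\,\|\,p)$. Define
\begin{align*}
  q=\frac nN,\qquad\rho=|\widehat p-h|+n^{-1/2},\qquad A=\{p\in S:|p-h|<\rho/2\},\qquad M_j=\int e^{-D}\,d\nu_j,
\end{align*}
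and let $M_w=\sum_jw_jM_j$. In the next two lemmas $0<s<1$, and $C$ depends only on $d$ and $s$.

\begin{lemma}[One group]
  \label{lem:one}
  For every $j$ we have $\int_{A^c}e^{-(1-s)D}\,d\nu_j\le CM_j$. On $A$ we have $n\rho^2\le C(1+D)$ and $e^{-(1-s)D}\le Cq^{-1}M_i$, where $i=\lfloor\log_2N\rfloor$.
\end{lemma}

\begin{proof}
  Let $V=\int_Se^{-D}\,dp$. Since $D$ is convex and vanishes at $\widehat p$, we have $D\{\widehat p+t(p-\widehat p)\}\le tD(p)$ for $0<t\le1$. A change of variables gives
  \begin{align}
    \label{eq:scale}
    \int_Se^{-tD}\,dp\le t^{-d}V .
  \end{align}
  Taking $t=1/2$ shows that at least half of $V$ comes from the set $\{D\le2(d+1)\log2\}$. On this set $|p-h|\le C\rho$, by Pinsker's inequality $|p-\widehat p|^2\le2D/n$. Hence
  \begin{align}
    \label{eq:Mj}
    M_j\ge C^{-1}\tau_j(\tau_j+\rho)^{-d-1}V .
  \end{align}
  On $A^c$ the density of $\nu_j$ is at most $C\tau_j(\tau_j+\rho)^{-d-1}$. The first assertion follows from \eqref{eq:Mj} and from \eqref{eq:scale} with $t=1-s$. On $A$ we have $|p-\widehat p|\ge\rho/2-n^{-1/2}$, so Pinsker's inequality gives the second assertion.

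  Next, $V\ge C^{-1}(n\rho)^{-d}$. To see this, consider the set $(1-t)\widehat p+tS$, whose volume is of order $t^d$. If $|\widehat p-h|\le1/(2d+2)$, all entries of $\widehat p$ are bounded below. Bounding $\KL$ by the chi-squared divergence then shows that $D\le C$ on this set for $t=1/(2\sqrt n)$, and we use $n\rho\ge\sqrt n$. Otherwise $\rho\ge1/(2d+2)$, and for $t=1/(2n)$ we have $D\le-n\log(1-t)\le1$ on the set.

  Finally, $N^{-1/2}\le\tau_i\le\sqrt2\rho$. So \eqref{eq:Mj} gives $M_i\ge C^{-1}q^{1/2}(n\rho^2)^{-d-1/2}$. On $A$ the right side is at least $C^{-1}q(1+D)^{-d-1/2}$, which proves the third assertion.
\end{proof}

\begin{lemma}[Many groups]
  \label{lem:many}
  Let $0<t\le1/2$. For each group with data at the node, put
  \begin{align*}
    x_k=\frac{\ell_k+\log(1/q_k)+\log(1/t)}s,\qquad
    T_k=\begin{cases}D_k(p_k)&\text{if }p_k\notin A_k,\\ \{D_k(p_k)-x_k\}_+&\text{if }p_k\in A_k.\end{cases}
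  \end{align*}
  For every data set, the posterior under the node prior satisfies
  \begin{align*}
    \E\Big(\sum_kq_kT_k\ \Big|\ Y\Big)\le C\Big(\sum_kq_k+Kt\Big)+C_B\log^2(1/t).
  \end{align*}
\end{lemma}

\begin{proof}
  Groups with no data at the node are omitted from all sums and products. Given $w$, let $w_j'=(1-t)w_j+t\epsilon_j$. For a group in class $i$, Lemma~\ref{lem:one} and the inequality $e^{s(D-x)_+}\le1+e^{s(D-x)}$ give
  \begin{align*}
    \int e^{sT-D}\,d\nu_w\le CM_w+Ce^{-sx}q^{-1}M_i=CM_w+Ct\epsilon_iM_i\le 2CM_{w'} .
  \end{align*}
  Also $M_w\le M_{w'}/(1-t)$. By H\"older's inequality, $\int e^{qsT-D}\,d\nu_w\le C^q(1-t)^{-1}M_{w'}$. Multiplying over groups, and writing $\E_w$ for the prior expectation, we get
  \begin{align}
    \label{eq:expmoment}
    \E\Big\{\exp\Big(s\sum_kq_kT_k\Big)\ \Big|\ Y\Big\}\le C^{\sum_kq_k}(1-t)^{-K}\,\frac{\sup_w\prod_kM_{k,w}}{\E_w\prod_kM_{k,w}} .
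  \end{align}

  It remains to bound the last ratio. The likelihood ratio $e^{D_k(h)-D_k(p)}$ is a polynomial in $p$ with Lipschitz constant at most $C_B$ on $S$, and $\int|p-h|\,d\nu_j\le C2^{-j/4}$. There is thus an integer $2 \le J\le C_B\log(1/t)$ such that $|M_{k,j}e^{D_k(h)}-1|\le t$ for all $k$ and all $j\ge J$. Write $\bar w=(w_1,\ldots,w_{J-1},\sum_{j\ge J}w_j)$, and fix any $w^\circ$. If $\bar w\ge(1-t)\bar w^\circ$ coordinatewise, then $M_{k,w}\ge(1-t)^3M_{k,w^\circ}$. The prior density of $(w_1,\ldots,w_{J-1})$ is at least $1$ on its simplex, so this event has probability at least $t^{J-1}/(J-1)!\ge(t/J)^J$. Therefore
  \begin{align}
    \label{eq:laplace}
    \E_w\prod_kM_{k,w}\ge(t/J)^J(1-t)^{3K}\sup_w\prod_kM_{k,w}.
  \end{align}
  Substitute this in \eqref{eq:expmoment} and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
  \emph{The prior.} Let the density of $H$ be at least $c_H>0$. The cells of level $m$ are the $2^m$ intervals between consecutive $H$-quantiles of orders $i2^{-m}$, and they have length at most $2^{-m}/c_H$. Fix $m_0\ge1$. The root node divides $[0,1]$ into the $d+1=2^{m_0}$ cells of level $m_0$. Each cell of level $m\ge m_0$ is a node with $d=1$, which divides its mass between its two children. Give the nodes independent node priors, and let $P_k$ be the distribution determined by the splitting proportions of group $k$.

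  Given the weights $w$ at all nodes, the $P_k$ are iid, so this prior $\Pi^\star$ has the form \eqref{eq:model}. The prior mean of $P_k$ is $H$, so cell endpoints almost surely carry no mass. As for any tail-free prior \citep{freedman1963,ferguson1974}, a version of the posterior is obtained by updating each node independently with its own counts. Indeed, the likelihood of the cell memberships at any level factors over the nodes, and one passes to the limit by martingale convergence. We use this version.

  For a posterior draw $P_k'$, let $P_k^{(m)}$ give the cells of level $m$ their empirical masses and split them further according to the proportions of $P_k'$. Then $P_k^{(m)}\to\bbP_k$, so
  \begin{align}
    \label{eq:telescope}
    P_k'-\bbP_k=\big(P_k'-P_k^{(m_0)}\big)+\sum_{m\ge m_0}\big(P_k^{(m)}-P_k^{(m+1)}\big).
  \end{align}

  \smallskip\noindent\emph{The root.} Drop the index $k$, and let $\chi^2=2^{m_0}\sum_i(p_i-\widehat p_i)^2$. The first term of \eqref{eq:telescope} gives mass $p_i-\widehat p_i$ to cell $i$. If these masses were spread in proportion to $H$, the resulting signed measure would have a density $u$ with respect to $H$, with $Hu=0$ and $Hu^2=\chi^2$. Its norm would be at most $\sqrt\lambda\,\chi$, by the Cauchy--Schwarz inequality and the definition of $\lambda$. Spreading the masses differently changes the distribution function by at most $|p_i-\widehat p_i|$ on cell $i$. Hence
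  \begin{align}
    \label{eq:root}
    \|P'-P^{(m_0)}\|\le\big(\sqrt\lambda+2^{-m_0}c_H^{-1/2}\big)\,\chi .
  \end{align}

  We have $\KL(\widehat p\,\|\,p)\ge\sum_i(p_i-\widehat p_i)^2/\{2\max(p_i,\widehat p_i)\}$. So $N\chi^2\le2^{m_0+1}D$ everywhere, and $N\chi^2\le2(1+2^{m_0}\rho)D$ on $A$. By Lemma~\ref{lem:one}, there is a $c=c(m_0,\gamma)>0$ such that $N\chi^2\le2(1+\gamma)D$ whenever $p\in A$ and $1+D\le cN$. Define $x$ and $T$ as in Lemma~\ref{lem:many}, with $s=1-\gamma$, $t=1/2$ and $q=1$. Then
  \begin{align*}
    N\chi^2\le2(1+\gamma)x+CT+Cx\,1(1+2x>cN).
  \end{align*}
  Indeed, if $p\notin A$ or $D\ge2x$, then $D\le2T$. In the remaining case $D<2x$ and $D\le x+T$, and the sharper bound on $N\chi^2$ applies unless $1+2x>cN$. Lemma~\ref{lem:many} and \eqref{eq:rare} now give
  \begin{align}
    \label{eq:rootbound}
    \frac1K\sum_k\E(N_k\chi_k^2\mid Y)\le\frac{2(1+\gamma)}{1-\gamma}\Ent(\bN)+C(m_0,\gamma)+\frac{C_B}K .
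  \end{align}

  \smallskip\noindent\emph{The deeper levels.} On a cell $I$ of level $m$, the distribution functions of $P_k^{(m)}$ and $P_k^{(m+1)}$ differ by at most $q_{kI}|p_{kI}-\widehat p_{kI}|/2$. By Pinsker's inequality,
  \begin{align*}
    N_k\|P_k^{(m)}-P_k^{(m+1)}\|^2\le\frac{2^{-m}}{c_H}\sum_Iq_{kI}D_{kI}.
  \end{align*}
  Use $D\le T+x$, and apply Lemma~\ref{lem:many} with $s=1/2$ and $t=2^{-m}$ at each cell that contains data. There are at most $\min(2^m,KB)$ such cells. Moreover, $\sum_Iq_{kI}=1$ and $\sum_Iq_{kI}\log(1/q_{kI})\le m\log2$. For an absolute constant $C_0$, we obtain
  \begin{align}
    \label{eq:deep}
    \frac1K\sum_kN_k\,\E\big(\|P_k^{(m)}-P_k^{(m+1)}\|^2\mid Y\big)\le\frac{2^{-m}}{c_H}\left[C_0\{\Ent(\bN)+m\}+C_Bm^2\,\frac{\min(2^m,KB)}K\right].
  \end{align}

  \smallskip\noindent\emph{The risk bound.} Combine \eqref{eq:telescope}--\eqref{eq:deep} by Minkowski's inequality. The terms involving $C_B$ vanish in the limit, because $\sum_mm\{\min(1,KB2^{-m})/K\}^{1/2}\to0$. Thus, uniformly over designs and data sets,
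  \begin{align*}
    \Big\{\frac1K\sum_kN_k\,\E(\|P_k'-\bbP_k\|^2\mid Y)\Big\}^{1/2}\le c^\star\sqrt{\Ent(\bN)}+C(H,m_0,\gamma)+o(1),
  \end{align*}
  where $c^\star\to\sqrt{2\lambda}$ as $m_0\to\infty$ and $\gamma\to0$. By Jensen's inequality, the same bound holds with the posterior mean in place of $P_k'$. The empirical distributions have risk at most $1/4$. The stated upper bound follows from the triangle inequality, after choosing $m_0$ and $\gamma$ so that $(c^\star)^2<2\lambda+\delta$.

  \smallskip\noindent\emph{Pooling.} For every $m\ge m_0$, a distribution $P$ with splitting proportions $p_I$ satisfies
  \begin{align}
    \label{eq:finite}
    \|P-H\|\le\sum_I|p_I-h|+(2^{-m}/c_H)^{1/2},
  \end{align}
  where the sum is over the finitely many nodes of level less than $m$, and the root has level $0$. With positive prior probability, the weights at all of these nodes put nearly all of their mass on large $j$. So $\Pi^\star$ can pool at $H$.

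  Now let every $P_k$ equal $H$. By \eqref{eq:finite}, it suffices to show that $K^{-1}\sum_k\E|p_k-h|\to0$ at each fixed node, where $p_k$ is a posterior draw. Each $\nu_j$ gives mass at least $1/C$ to $\{|p-h|\le1/(2d+2)\}$, so $M_{k,w}\ge1/C_B$. Given $w$, the posterior density of $p_k$ with respect to $\nu_w$ is therefore at most $C_B$. It remains to show that the posterior probability of $\{\beta(w)\ge\eta\}$ tends to zero for each $\eta>0$, where $\beta(w)=\int\sum_i(p_i-h_i)^2\,d\nu_w$.

  We use the testing argument of \citet{schwartz1965}. If the node has level $m$, then with probability tending to one there are $K'\ge4^{-m}K/2$ groups with at least two observations at the node. Condition on which observations reach the node. In each of these groups, the first two such observations fall in the same child with probability $1/(d+1)$ under the truth, and with probability $1/(d+1)+\beta(w)$ under $\nu_w$. Let $G$ be the event that the observed frequency of this outcome is less than $1/(d+1)+\eta/2$. Its true probability tends to one. By Hoeffding's inequality and Fubini's theorem,
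  \begin{align*}
    \E\Big[1_G\ \E_w\Big\{1(\beta(w)\ge\eta)\prod_kM_{k,w}e^{D_k(h)}\Big\}\Big]\le e^{-K'\eta^2/2}.
  \end{align*}
  On the other hand, $\sup_w\prod_kM_{k,w}e^{D_k(h)}\ge1$, since $\nu_j$ converges to a point mass at $h$. By \eqref{eq:laplace}, the corresponding denominator is at least $(t/J)^J(1-t)^{3K}$. Taking $t$ small completes the proof.
\end{proof}

\subsection{Cross-Validation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and the last assertion of Theorem~\ref{thm:two}]
  Let either $\omega_k=N_k$ for all $k$ or $\omega_k=1$ for all $k$. Put
  \begin{align*}
    e_{k,n}(\alpha,\theta)=\frac{\alpha^2\|H_\theta-P_k\|^2+n\sigma_k^2}{(\alpha+n)^2}.
  \end{align*}
  For fixed $(\alpha,\theta)$, the criterion \eqref{eq:cv} has mean $K^{-1}\sum_k\omega_k(\sigma_k^2+e_{k,N_k-1})$. The loss $K^{-1}\sum_k\omega_k\|\widehat P_k-P_k\|^2$ of the corresponding estimator has mean $K^{-1}\sum_k\omega_ke_{k,N_k}$.

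  Both quantities are uniformly close to their means. Each is built from terms $\|cH_\theta+(1-c)U-U'\|^2$, where $c\in[0,1]$ depends only on $\alpha$ and the group size, and $U,U'$ are distribution functions that involve the data of one group only. Expand the squares and collect the groups of each size. The deviation from the mean becomes a combination, with coefficients at most $C_B/K$, of at most $C_B$ terms. Each term is a centered sum of bounded variables that are independent across groups, or the inner product of $H_\theta$ with such a sum in $L^2[0,1]$. These sums do not depend on $(\alpha,\theta)$ and have expected norm at most $C_B\sqrt K$. The supremum of the deviation over $(\alpha,\theta)$ therefore has expectation at most $C_B/\sqrt K$.

  Since $e_{k,N_k}\le2e_{k,N_k-1}$, the expected loss of the selected estimator is at most
  \begin{align*}
    2\inf_{\alpha,\theta}\frac1K\sum_k\omega_k\,e_{k,N_k-1}(\alpha,\theta)+\frac{C_B}{\sqrt K}.
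  \end{align*}
  Taking $\alpha=0$ bounds the first term by $K^{-1}\sum_k\omega_k/N_k$. If every $P_k$ equals $H$, taking $\alpha=\infty$ and $H_\theta=H$ makes it zero.
\end{proof}

\end{document}
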